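# How many balls does a locally separable multi-instance training set need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bags of instances in $\mathbb R^d$ are classified by $p$ open balls, a bag being positive when it meets one of them. Positive bags have at most $K$ instances. It is shown that if every subsample of at most $q$ bags is separable by one ball, where $q$ is large but depends only on $d$ and $K$, then the whole training set is separable by at most $\lfloor d/2\rfloor K+2$ balls, with no loss of margin. For odd $d\ge3$ and even $K\ge4$ this number is optimal, however large $q$ is taken. In every fixed dimension $d\ge2$ it is asymptotically optimal as $K\to\infty$.

**Keywords:** Multi-instance learning; Spherical separation; Kirchberger's theorem; Piercing numbers

## 1. Introduction

In multi-instance spherical separation one looks for a ball that meets every positive bag and no negative bag. Plastria, Carrizosa and Gordillo [11] choose this ball by maximizing a margin. For bounded problems in general position they show that an optimal ball is determined by $d+2$ active points. For data that one ball cannot separate, they propose a rule with $p$ balls, where $p$ is chosen by experiment.

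The small number of active points suggests that separability might be decided on small subsamples. For bags of one instance this is true, by the spherical form of Kirchberger's theorem (see [8]). We will see that it fails for bags of two instances when $d\ge2$. This leads to the question studied here: *if one ball suffices for every subsample of bounded size, how many balls are needed for the whole training set?*

Finiteness of the answer follows from known piercing theorems. The balls that separate one positive bag from all negative instances form a union of $K$ convex sets in $\mathbb R^{d+1}$. Alon and Kalai [1] bound the piercing number of such unions; see [7] for recent quantitative versions and [10] for families of bounded VC-dimension. More precise bounds are known for unions of intervals. Kaiser and Rabinovich [6] show that $K$ points pierce a family of separated $K$-intervals if every $\lceil\log_2(K+2)\rceil$ members intersect, and Zerbib [15] treats the non-separated case.

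Standard sampling arguments give $O(dK)$ balls (Lemma 1). We determine the constant, which is $\lfloor d/2\rfloor$ balls per instance as $K\to\infty$, for every fixed $d\ge2$. For odd $d\ge3$ and even $K\ge4$ we obtain the exact answer $(d-1)K/2+2$.

## 2. Formulation of the problem

A training set is a finite family of nonempty finite bags in $\mathbb R^d$, each labeled positive or negative. Positive bags have at most $K$ instances, and $N$ denotes the union of the negative bags. The open ball with center $x_0$ and radius $r$ is represented by

$$f(x)=r^2-\|x-x_0\|^2=2x_0^\top x+\kappa-\|x\|^2,\qquad \kappa=r^2-\|x_0\|^2. \tag{1}$$

Balls $f_1,\dots,f_p$ *separate* the training set if they avoid $N$ and each positive bag meets one of them. They do so *with margin* $\Delta>0$ if

- each positive bag contains an $x$ with $f_l(x)\ge\Delta$ for some $l$;
- $f_l(b)\le-\Delta$ for all $b\in N$ and all $l$.

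For $p=1$ this is the margin of [11]. Any separating balls have a positive margin once their radii are slightly decreased.

**Definition 1.** Let $p(d,K)$ be the least $p$ for which some $q$ has the following property: whenever every subsample of at most $q$ bags of a training set is separable by one ball, the training set is separable by at most $p$ balls.

## 3. A sufficient number of balls

Fix $\Delta>0$ and consider all functions of the form (1), with $(x_0,\kappa)\in\mathbb R^{d+1}$. Call $f$ *admissible* if $f\le-\Delta$ on $N$. It *covers* $x$ if $f(x)\ge\Delta$. It covers a bag if it covers one of its instances, and otherwise *misses* the bag.

The *pattern* of a point on a sequence $f_1,\dots,f_m$ is the binary word recording which terms cover it. By the sign-pattern bound for polynomials [9, Section 6.2], there is a $C=C(d)$ such that $m$ functions give at most $Cm^d$ patterns. Likewise, $m$ points have at most $Cm^{d+1}$ subsets that occur as the set covered by a function.

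The first lemma follows the duality scheme of Alon and Kleitman [3]. VC-dimension bounds for bags of the kind used in it appear in [12].

**Lemma 1.** *Let $s=3dK$. For every $n$ there is a $q=q(d,K,n)$ with the following property. If every subsample of at most $q$ bags is separable by one ball with margin $\Delta$, then there is a sequence of $n$ admissible functions in which at most $s$ terms miss any given positive bag.*

**Proof.** Let $m$ be large in terms of $d,K,n$, and put $\delta=m^{-1/3}/2$.

Among $k$ positive bags, at most $C(kK)^{d+1}$ subfamilies occur as the bags missed by a function. This set system therefore has VC-dimension bounded in terms of $d$ and $K$. The $\varepsilon$-net theorem [9, Section 10.2] gives a $q_0=q_0(d,K,\delta)$ with the following property. For every probability distribution on the positive bags, one can select at most $q_0$ of them so that any function covering the selected bags misses total probability at most $\delta$.

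Put $q=q_0+(d+2)K^{q_0}$. We claim that some admissible function covers the selected bags. Otherwise, each of the at most $K^{q_0}$ choices of one instance per selected bag gives an infeasible system of linear inequalities in $(x_0,\kappa)$. By Helly's theorem, each system stays infeasible when all but at most $d+2$ suitable negative instances are deleted. The selected bags and the bags of the retained negative instances then form a subsample contradicting the hypothesis.

By the minimax theorem, there is a distribution on finitely many admissible functions under which each positive bag is missed with probability at most $\delta$.

Among any $k$ functions, at most $(Ck^d)^K$ subsets occur as the functions missing a positive bag. Hence the uniform convergence theorem [14] gives a sequence of $m$ admissible functions in which each positive bag is missed with frequency at most $\delta+O(\sqrt{\log m/m})$. The constant depends only on $d$ and $K$, so this frequency is at most $m^{-1/3}$ for large $m$.

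Draw $n$ terms independently and uniformly from this sequence. The probability that some positive bag is missed more than $s$ times is at most

$$(Cm^d)^K\binom n{s+1}m^{-(s+1)/3}=O(m^{-1/3}),$$

which is less than 1 for large $m$. □

A point $x$ has *$k$ switches* in a sequence if there are indices $i_1<\dots<i_{2k}$ such that, for each $j\le k$, exactly one of $f_{i_{2j-1}},f_{i_{2j}}$ covers $x$. Note that different switches do not share an index. The next argument is a finite form of the use of indiscernible sequences in model theory (see [13]).

**Lemma 2.** *For every $L$ there is an $n=n(d,L)$ such that every sequence of $n$ functions has a subsequence of length $L$ in which no point has $d+1$ switches.*

**Proof.** Fix $D\ge2d+2$ with $2^D>CD^d$. We may assume that $L$ is large and even. By Ramsey's theorem there is a subsequence of length $L$ in which, for $k=2d+2$ and for $k=D$, all increasing $k$-tuples have the same set of patterns.

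No pattern on this subsequence contains an alternating subsequence of length $2D$. Indeed, such a pattern would contain every binary word of length $D$ as a subsequence, so a single $D$-tuple would have $2^D$ patterns. Every pattern therefore changes value fewer than $2D$ times.

Suppose some point has $d+1$ switches. Then every $(2d+2)$-tuple exhibits $d+1$ switches of some point. This applies in particular to every union of $d+1$ of the pairs $\{1,2\},\{3,4\},\dots,\{L-1,L\}$. One pattern serves at most $\binom{2D}{d+1}$ of these unions. Thus

$$\binom{L/2}{d+1}\le\binom{2D}{d+1}CL^d,$$

which is false for large $L$. □

**Theorem 1.** *Let $d,K\ge1$ and*

$$p=\begin{cases}dK/2+1&\text{if } d\text{ is even},\\ (d-1)K/2+2&\text{if } d\text{ is odd}.\end{cases}$$

*There is a $q=q(d,K)$ such that, for every $\Delta>0$, if all subsamples of at most $q$ bags are separable by one ball with margin $\Delta$, then the training set is separable by at most $p$ balls with margin $\Delta$. In particular, $p(d,K)\le p$.*

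**Proof.** Lemmas 1 and 2 give a sequence of admissible functions, of any prescribed length, in which each positive bag is missed at most $s$ times and no point has $d+1$ switches. Choose the length so that the sequence splits into consecutive parts

$$G_0,\ F_1,\ G_1,\ \dots,\ F_p,\ G_p,\qquad |F_l|=d+3,\quad |G_l|=s+K+1.$$

By Radon's theorem in $\mathbb R^{d+1}$, the terms of $F_l$ split into two groups with a common convex combination $f_l^*$. This function is admissible. If it does not cover a point $x$, then each group has a term that does not cover $x$. So $F_l$ has at least two such terms.

Suppose $f_1^*,\dots,f_p^*$ all miss a positive bag $X$. At least $K+1$ terms of each $G_l$ cover $X$, so two of them cover the same instance. Assign $G_l$ to one such instance.

Let $x\in X$ receive $a_x$ of the inner parts $G_1,\dots,G_{p-1}$ and $b_x$ of the end parts $G_0,G_p$. Every part assigned to $x$ has two terms covering $x$, and every $F_l$ has two terms not covering $x$. We thus obtain a switch between each assigned part and each adjacent $F_l$, with no index used twice. Hence

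$$2a_x+b_x\le d.$$

Summing over $X$ gives $2p\le dK$. Summing $a_x\le\lfloor d/2\rfloor$ gives $p-1\le\lfloor d/2\rfloor K$. The first inequality is false for even $d$, and the second for odd $d$.

The functions $f_l^*$ therefore cover all positive bags. Any of them with nonpositive squared radius covers nothing and is dropped. The last assertion follows because finitely many separable subsamples have a common positive margin. □

## 4. A construction with two clusters

A lower bound must deal with every ball that avoids the negative instances. We arrange that each such ball is described by a monotone integer vector, and that each positive instance acts on these vectors as a decision list.

### 4.1. Profiles and lists

Write $[L]=\{1,\dots,L\}$. A *profile* is a vector $w\in[L]^{d+1}$ with $w_1\le\dots\le w_{d+1}$. The constant profile $(t,\dots,t)$ is denoted by $\bar t$.

A *list* has $d$ consecutive levels. Level $i$ carries a bound $k_i\in\{0,\dots,L\}$ and a sign $\sigma_i=\pm1$. Given $w$, the list stops at its first level with $w_i\le k_i$ and returns $\sigma_i$. If it never stops, it returns a default sign. It *accepts* $w$ if it returns $+1$, and otherwise *rejects* it. Only two kinds of list are allowed:

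1. The levels are $1,\dots,d$, with $\sigma_1=-1$ and an arbitrary default sign $\sigma_{d+1}$.
2. The levels are $2,\dots,d+1$, with default sign $\sigma_{d+2}=-1$.

### 4.2. Realization by balls

The exponential curve below is a version of the stretched diagonal of Bukh, Matoušek and Nivasch [5], and Step 1 is in the spirit of their stair-convexity; see also [2]. The two kinds of list will occupy two small clusters placed as mirror images.

**Lemma 3.** *Let $d\ge2$ and $K,P,R\ge1$. Suppose that for every $L$ and any $P$ profiles there are at most $K$ lists such that*

- *each list rejects all $P$ profiles;*
- *for all but at most $R$ values $t\in[L]$, some list accepts $\bar t$.*

*Then $p(d,K)>P$.*

**Proof.** Given $q\ge1$, put $L=qR+1$. We construct a training set in which any $q$ positive bags can be separated from all of $N$ by one ball, but which $P$ balls cannot separate.

*Step 1: lists as linear inequalities.* Define $\eta$ by $1/(2\eta)=P(d+1)+2$. The set $\Theta=\{2\eta,4\eta,\dots,1-2\eta\}$ has $P(d+1)+1$ elements. Choose positive numbers $v_{d+1},v_d,\dots,v_1$ successively so that

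$$\eta v_j\ge\log(2d)+L\sum_{i>j}v_i. \tag{2}$$

For a vector $M\in\mathbb R^{d+2}$ with positive coordinates put

$$\omega_i(M)=\frac1{v_i}\log\frac{M_{i+1}}{M_i},\quad u(M)=(M_2,\dots,M_{d+1}),\quad h_1(M)=M_1,\quad h_2(M)=M_{d+2}.$$

Call $M$ *regular* if $1\le\omega_1\le\dots\le\omega_{d+1}\le L$.

Let $\lambda_j=\sum_{i<j}v_i$, and for $t\in[L]$ let $M(t)=(\exp(\lambda_jt))_{j=1}^{d+2}$. All $\omega_i(M(t))$ equal $t$. Every nonzero combination $\sum_t\nu_tM(t)$ with $\nu_t\ge0$ is regular. Indeed, its $\omega_i$ are consecutive secant slopes of the convex function $\lambda\mapsto\log\sum_t\nu_t\exp(\lambda t)$, whose derivative lies in $[1,L]$.

Take a list $\ell$ of kind $\alpha\in\{1,2\}$ and a number $\theta\in\Theta$. Define positive coefficients by

$$c_{i+1}/c_i=\exp(-v_i(k_i+\theta))\quad\text{for each level } i \text{ of }\ell,$$

with $c_1=1$ if $\alpha=1$, and $c_{d+2}=1$ if $\alpha=2$. Put $z(\ell,\theta)=(\sigma_jc_j)_{j=2}^{d+1}\in\mathbb R^d$. Then

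$$u(M)^\top z(\ell,\theta)-h_\alpha(M)=\sum_{j=\alpha}^{\alpha+d}\sigma_jc_jM_j. \tag{3}$$

Suppose $M$ is regular and each $\omega_i(M)$ is at distance at least $\eta$ from $\mathbb Z+\theta$. Then $w_i=\lceil\omega_i-\theta\rceil$ defines a profile, the *rounding* of $M$. We claim that (3) is positive if $\ell$ accepts $w$ and negative otherwise.

Consecutive terms of (3) have absolute values in the ratio $\exp(v_i(\omega_i-k_i-\theta))$. This ratio is at least $\exp(\eta v_i)$ if $w_i>k_i$, at most $\exp(-\eta v_i)$ if $w_i\le k_i$, and always at most $\exp(Lv_i)$. By (2), the term whose sign the list returns is at least $2d$ times as large as each of the other $d$ terms. This proves the claim. It applies to $M(t)$ for every $\theta\in\Theta$, with rounding $\bar t$.

*Step 2: the negative instances.* Let $S_\alpha$ be the finite set of all $z(\ell,\theta)$ with $\ell$ of kind $\alpha$, and let

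$$Q_\alpha=\{b\in\mathbb R^d:\ u(M(t))^\top b\le h_\alpha(M(t))\text{ for all }t\in[L]\}.$$

Both polyhedra contain the origin. Call a pair of subsets $T_1\subset S_1$, $T_2\subset S_2$ *good* if some unit vector $u$ satisfies

$$u^\top z\ge u^\top b\qquad(z\in T_\alpha,\ b\in Q_\alpha,\ \alpha=1,2), \tag{4}$$

and *bad* otherwise. By compactness of the unit sphere, finitely many points $b$ witness that a pair is bad. If one set of a bad pair is empty, the convex hull of the other set $T_\alpha$ meets $Q_\alpha$, by the separation theorem.

Choose finite nonempty sets $N_\alpha\subset Q_\alpha$ containing witnesses for all bad pairs. For each bad pair with an empty set, include also a point of $\operatorname{conv}T_\alpha\cap Q_\alpha$.

Let $e$ be the last unit vector of $\mathbb R^d$ and $\rho$ the reflection in $e^\perp$. For $\epsilon>0$ define

$$\phi_1(z)=\epsilon z-e,\qquad \phi_2(z)=\rho\,\phi_1(z),\qquad N=\phi_1(N_1)\cup\phi_2(N_2).$$

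We claim that for all small $\epsilon$, no ball avoiding $N$ contains $\phi_1(T_1)\cup\phi_2(T_2)$ for a bad pair. If one set is empty, this follows from convexity of the ball.

Otherwise, suppose that for some bad pair such balls exist along a sequence $\epsilon\to0$. For a ball with center $x_0$ and radius $r$, put $y_1=x_0+e$ and $y_2=\rho x_0+e$. Then

$$\|\phi_\alpha(z)-x_0\|=\|y_\alpha-\epsilon z\|.$$

Each cluster has a point inside the ball and a point outside it, so $\|y_\alpha\|=r+O(\epsilon)$. Since $(y_1+y_2)^\top e=2$, we have $r\ge1-O(\epsilon)$. Moreover,

$$\|y_1-y_2\|=2|x_0^\top e|=\tfrac12\left|\|y_1\|^2-\|y_2\|^2\right|=O(\epsilon r).$$

Along a subsequence, $y_1/r$ and $y_2/r$ therefore tend to the same unit vector $u$. For $z\in T_\alpha$ and $b\in N_\alpha$, comparing distances to the center gives

$$y_\alpha^\top(z-b)>\epsilon(\|z\|^2-\|b\|^2)/2.$$

Dividing by $r$ and passing to the limit gives $u^\top z\ge u^\top b$. This contradicts the choice of the witnesses.

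*Step 3: arbitrary balls.* Consider a ball avoiding $N$. Let $T_\alpha$ consist of those $z\in S_\alpha$ for which the ball contains $\phi_\alpha(z)$. We show that some regular $M$ satisfies

$$u(M)^\top z\ge h_\alpha(M)\qquad(z\in T_\alpha,\ \alpha=1,2). \tag{5}$$

If both sets are empty, take $M(1)$. Otherwise Step 2 gives a unit vector $u$ satisfying (4), so $u^\top b$ is bounded above on one of the $Q_\alpha$. It is then bounded above on both, since they have the same constraint normals. Linear programming duality gives nonnegative combinations $M^{1},M^{2}$ of the $M(t)$ with

$$u(M^{\alpha})=u,\qquad h_\alpha(M^{\alpha})=\max_{b\in Q_\alpha}u^\top b.$$

Both are regular. The vector $M=(h_1(M^1),u,h_2(M^2))$ satisfies (5). It shares $\omega_1,\dots,\omega_d$ with $M^1$ and $\omega_2,\dots,\omega_{d+1}$ with $M^2$. Since $d\ge2$, it is regular too.

*Step 4: the balls for subsamples.* For $t\in[L]$ put $u=u(M(t))$. Let $\gamma>0$, and let $A$ be an affine function with $A(-e)=h_1(M(t))+\gamma$ and $A(e)=h_2(M(t))+\gamma$. Consider

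$$\psi(x)=(u^\top e)(1-\|x\|^2)+2\big(u-(u^\top e)e\big)^\top x-2\epsilon A(x).$$

As $u^\top e>0$, the set $B_t=\{\psi>0\}$ is an open ball for small $\epsilon$. Substitution gives

$$\psi(\phi_\alpha(z))/(2\epsilon)=u^\top z-h_\alpha(M(t))-\gamma+O(\epsilon).$$

Choose first $\gamma$ and then $\epsilon$ sufficiently small. Every $B_t$ then avoids $N$. By Step 1, it contains $\phi_\alpha(z(\ell,\theta))$ whenever $\ell$ is a list of kind $\alpha$ that accepts $\bar t$.

*Step 5: the training set.* Take $N$ as the set of negative instances. Take as positive bags all sets of at most $K$ points of $\phi_1(S_1)\cup\phi_2(S_2)$ that meet all but at most $R$ of the balls $B_t$. Since $L>qR$, any $q$ positive bags meet a common $B_t$.

Now consider any $P$ balls avoiding $N$, with their regular vectors from Step 3. Each of the $P(d+1)$ numbers $\omega_i$ is at distance less than $\eta$ from $\mathbb Z+\theta$ for at most one $\theta\in\Theta$. Hence some $\theta$ allows all $P$ vectors to be rounded.

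Apply the hypothesis to the $P$ roundings. The points $\phi_\alpha(z(\ell,\theta))$ of the resulting lists form a positive bag, by Step 4. For each of these lists and each of the $P$ vectors, (3) is negative. By (5), the bag meets none of the $P$ balls. □

## 5. Necessary numbers of balls

### 5.1. Instances acting in pairs

**Theorem 2.** *For $d\ge2$ and $K\ge4$,*

$$p(d,K)\ge(d-1)\lfloor K/2\rfloor+(K\bmod2)+2.$$

*Consequently,*

$$p(d,K)=\frac{(d-1)K}2+2$$

*for odd $d\ge3$ and even $K\ge4$, and also for $d=3$ and every $K\ge4$.*

**Proof.** We verify the hypothesis of Lemma 3 with $R=P=(d-1)\lfloor K/2\rfloor+(K\bmod2)+1$. Place the $P$ given profiles in a pool and proceed in rounds. Each round has a height $H$ and produces two lists, $A$ and $B$.

- The first round has height $d+1$ and uses lists of the second kind.
- If $K$ is odd, the next round has height 2 and uses lists of the first kind.
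- The remaining $\lfloor K/2\rfloor-1\ge1$ rounds have height $d$ and use lists of the first kind.

A round consists of the following steps.

1. For $i=2,\dots,H$ in turn, remove from the pool a profile $w^i$ with smallest $i$th coordinate. Call $a_i=w^i_i$ a *cut*.
2. For $i=H,\dots,2$ in turn, choose the *owner* of level $i$. Let $j(i)$ be the least $j\in\{i+1,\dots,H\}$ with $w^i_j<a_j$. If $j(i)$ exists, give level $i$ to the list that does not own level $j(i)$. Otherwise give it to $A$.
3. At each level $i=2,\dots,H$, the owner has bound $a_i-1$ and sign $+1$. The other list has bound $a_i$ and sign $-1$.
4. After the first round, both lists have at level 1 the sign $-1$ and, as bound, the largest cut of the earlier rounds. Levels above $H$ have bound 0 and sign $-1$.
5. The default sign is $+1$ for $B$ in the last round, and $-1$ in all other cases.

Exactly $P$ profiles are removed, so the last round empties the pool. In the extra round for odd $K$, the list $B$ accepts nothing and is dropped. This leaves $K$ lists.

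We check that the lists of a round reject every given profile.

- A profile removed in an earlier round has first coordinate at most its own cut. It is rejected at level 1.
- A profile still in the pool after the round has $w_i\ge a_i$ for $2\le i\le H$, so no level accepts it. The round is not the last, so both default signs are $-1$.
- A profile $w^i$ removed in this round has $w^i_j\ge a_j$ for $2\le j\le i$. The list that does not own level $i$ rejects it at level $i$ at the latest. If $j(i)$ exists, the owner of level $i$ cannot accept it before level $j(i)$, and rejects it there at the latest. Otherwise the owner is $A$, no level accepts the profile, and the default sign of $A$ is $-1$.

Finally, let $t\in[L]$ differ from all $P$ cuts. If some cut exceeds $t$, take the first round with such a cut, and its first level $i$ with $a_i>t$. In that round $\bar t$ passes all levels before $i$ and is accepted by the owner of level $i$. If no cut exceeds $t$, the last list $B$ accepts $\bar t$ by default.

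Lemma 3 gives the inequality, and Theorem 1 then gives the equalities. □

**Remark 1.** The last round alone, with bound 0 at level 1, handles $d-1$ profiles. Together with Theorem 1 this gives $d\le p(d,2)\le d+1$ for $d\ge2$. In particular, no fixed subsample size certifies separability by one ball, even for bags of two points in the plane.

### 5.2. Large bags in fixed dimension

For even $d$, Theorems 1 and 2 leave a gap of about $K/2$. We close it asymptotically using the next lemma. Its proof passes to blocks with almost constant letter densities, as in the regularity lemma for words [4].

**Lemma 4.** *Fix $g\ge1$. Every word of length $n$ over $\{1,\dots,g\}$ can be cut into consecutive blocks, and each block into $g$ consecutive, possibly empty, pieces, so that*

$$\sum_{\text{blocks}}\big(1+\max_i n_i\big)\le n/g^2+o(n).$$

*Here $n_i$ counts the letters $i$ in the $i$th piece of the block, and the error term is uniform over all words.*

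**Proof.** Otherwise there are $\beta>0$ and words of lengths $n\to\infty$ for which every such sum exceeds $(g^{-2}+\beta)n$. Let $nF_i(x)$ count the letters $i$ among the first $xn$ letters, with linear interpolation. The $F_i$ are nondecreasing and 1-Lipschitz on $[0,1]$, and they sum to $x$. Along a subsequence they converge uniformly to functions with derivatives $\varphi_i\ge0$ satisfying $\sum_i\varphi_i=1$ almost everywhere.

Divide $[0,1]$ into equal intervals, so short that replacing the $\varphi_i$ by their interval averages causes a total $L^1$ error below $\beta/2$. Let $\pi_i$ be the averages on one interval $J$. Cut $J$ into consecutive pieces $J_1,\dots,J_g$ with lengths proportional to $1/\pi_i$. If some $\pi_i$ vanishes, give all of $J$ to one such piece instead. The harmonic–arithmetic mean inequality gives $\pi_i|J_i|\le|J|/g^2$. Therefore

$$\sum_J\max_i\int_{J_i}\varphi_i<g^{-2}+\beta/2.$$

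Cut the words at these finitely many positions, scaled by $n$ and rounded. The resulting sum is at most $(g^{-2}+\beta/2+o(1))n$, a contradiction. □

**Theorem 3.** *For every fixed $d\ge2$,*

$$\lim_{K\to\infty}p(d,K)/K=\lfloor d/2\rfloor.$$

**Proof.** By Theorems 1 and 2, only the lower bound for $d=2g$ remains. Take $P$ profiles. For each profile $w$ and each $i\le g$, place a mark with letter $i$ at the position $w_{2i}$. Sorting the marks by position, with ties broken arbitrarily, gives a word of length $gP$. Cut it as in Lemma 4.

Place each boundary between pieces at the position of the last mark before it, or at 0 if there is none. Use 0 and $L+1$ as outer boundaries. A mark strictly between the boundaries of a piece belongs to that piece. Consider the $i$th piece of a block. The integers strictly between its boundaries that carry no letter $i$ form at most $n_i+1$ runs of consecutive integers.

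For each block form $1+\max_i n_i$ lists of the first kind. Give each list at most one run from each piece, using all the runs. Even levels have sign $+1$, and odd levels and the default have sign $-1$. A list receiving the run $\{a,\dots,b\}$ from piece $i$ has $k_{2i-1}=a-1$ and $k_{2i}=b$. If it receives no run from that piece, both bounds are 0.

Since the pieces are in increasing order, each list accepts $\bar t$ for every $t$ in one of its runs. So at most $gP$ values of $t$ are left unaccepted. If a list accepted a given profile $w$ at level $2i$, we would have $a\le w_{2i-1}\le w_{2i}\le b$. The run would then carry a letter $i$, which is impossible.

We have used at most $P/g+o(P)$ lists, uniformly in $L$. Lemma 3, with $R=gP$, gives $p(d,K)\ge(g-o(1))K$. □

**Remark 2.** The lower bounds hold for every subsample size $q$, even when each subsample is required to include all negative instances. The $q$ of Theorem 1 comes from Ramsey's theorem and is far too large for practical testing. Whether a $q$ polynomial in $d$ and $K$ gives the same number of balls is left open. So is the exact value of $p(d,K)$ for $d,K\ge2$ outside the equality cases of Theorem 2.
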